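# Low-Rank Representation without Incoherence: Matching Recovery Bounds for Outliers at a Given Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a data set made of samples from a union of subspaces and $k$ outliers, whose span makes an angle of at least $\theta>0$ with the span of the samples. For the samples at hand, how strong may the outliers be before Low-Rank Representation (LRR) stops recovering the row space and the outlier set exactly? The guarantee of Liu, Xu and Yan requires incoherent samples and deteriorates with their condition number. We answer the question up to absolute constants with no assumption on incoherence or conditioning. An explicit functional $\Phi$ of the samples, $k$ and $\theta$ gives the threshold. One choice of the parameter $\lambda$ handles every such outlier matrix of spectral norm at most $1/(6\Phi)$. If $k\ge2$ and the ambient dimension exceeds twice the rank, some outlier matrix of norm $60/\Phi$ defeats every $\lambda$. For each individual data set with outliers of equal length, we also locate both ends of the range of successful $\lambda$, up to a factor that depends only on $\theta$ and tends to one as $\theta\to\pi/2$. The theorem of Liu, Xu and Yan is a special case of our sufficient conditions.

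## 1 Introduction

We study a data matrix of the form

$$X=X_0+C_0. \tag{1}$$

The nonzero columns of $C_0$ are outliers. The matrix $X_0$ vanishes on those columns, and its other columns are samples from a union of subspaces. The task is to find the row space of $X_0$ and the column support of $C_0$. Low-Rank Representation (Liu et al., 2010) attempts this by solving

$$\min_{Z,C}\ \|Z\|_*+\lambda\|C\|_{2,1}\quad\text{s.t.}\quad X=XZ+C. \tag{2}$$

Which properties of the data decide whether it works?

The closest earlier result is the theorem of Liu, Xu and Yan (2012). They show that (2) is exact when the ratio of outliers to samples is at most a small multiple of $\beta^2/(\mu r)$. Here $r$ is the rank of $X_0$, $\mu$ is its incoherence, and $\beta$ measures how well $X$ behaves as a dictionary. Since $\beta$ is at most the reciprocal of the condition number of $X_0$, one dominant direction in the samples can make this guarantee empty. So can one sample of high leverage.

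We show that neither feature need harm LRR, and we identify what does. The central quantity is the largest row norm $\eta$ of the pseudoinverse of $X_0$. Suppose there are $k$ outliers, at an angle of at least $\theta>0$ from the samples.

- LRR is exact, for a suitable $\lambda$, when $\sqrt k\,\|C_0\|\,\eta$ is at most a constant times $\sin\theta$ (Theorem 1). The same theorem contains the earlier guarantee. For data with unit columns it raises the order of the tolerated ratio from $\beta^2/(\mu r)$ to $\beta/(\sqrt\mu\,r)$.
- For **every** sample matrix, angle and $k\ge2$, in ambient dimension at least $2r+1$, we determine the tolerable magnitude of adversarial outliers up to absolute constants (Theorem 2).
- For **every individual** data set whose outliers have comparable lengths, we determine the range of successful $\lambda$, up to a factor depending only on the angle and the ratio of the lengths (Theorem 3).

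The 2012 theorem is restated by Liu et al. (2013). Talwalkar et al. (2013) extend it to column subproblems under the same kinds of assumptions, and Liu et al. (2016) revisit the success conditions and the choice of $\lambda$. Our comparisons refer to the 2012 statement, the strongest published guarantee for (2) in this model that we know of. Liu and Li (2014) avoid a coherence parameter in a different problem, with entrywise errors and a separately chosen low-rank dictionary. The results of Xu et al. (2012), Zhang et al. (2015), Maunu and Lerman (2019) and Lerman and Zhang (2026) concern other estimators, which recover the column space.

Our proofs use the oracle problem and dual certificate method of Xu et al. (2012), as adapted to LRR by Liu, Xu and Yan. We add estimates that do not involve $\|X_0\|$, a correction term in the certificate, and converses that apply to all certificates.

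## 2 Preliminaries

This section fixes notation and recalls the result that we improve.

### 2.1 Summary of Notations

The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The sum and the maximum of the Euclidean column norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. We often use $\|GK\|_{2,\infty}\le\|G\|\|K\|_{2,\infty}$. The pseudoinverse of $G$ is $G^+$.

The matrix $X$ is $d\times n$. The column support $\mathcal I_0$ of $C_0$ has size $k=\gamma n\ge1$, and $m=n-k$. The matrix $X_0$ has rank $r\ge1$ and compact SVD $U\Sigma V_0^T$. Problem (2) is equivariant under permutations of the data points, so we list the outliers last:

$$X=[AV^T,\ O],\qquad A=U\Sigma,\qquad V_0=\begin{bmatrix}V\\0\end{bmatrix},\qquad C_0=[0,\ O].$$

We call $AV^T\in\mathbb R^{d\times m}$ the *sample matrix* and $O=[o_1,\dots,o_k]$ the *outlier matrix*. We put $P=UU^T$.

### 2.2 Row Space, Segmentation and Exactness

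For independent subspaces, $V_0V_0^T$ has no nonzero entry linking samples from different subspaces (Costeira and Kanade, 1998). This motivates the notion of success used by Liu, Xu and Yan, which we keep.

**Definition 1.** A feasible pair $(Z,C)$ of (2) is *exact* if the column space of $Z$ is $\operatorname{span}(V_0)$ and the column support of $C$ is $\mathcal I_0$. LRR *succeeds* at $\lambda$ if every optimal pair is exact.

None of our results requires the subspaces containing the samples to be independent.

### 2.3 The Previous Guarantee

The samples have *incoherence* $\mu$, and $X$ is *relatively well-defined* (RWD) with parameter $\beta$, if

$$\|V^T\|_{2,\infty}^2\le\frac{\mu r}{m},\qquad \|(X^+)^TV_0\|\le\frac1{\beta\|X\|}.$$

Liu, Xu and Yan observe that success requires

$$\operatorname{span}(V_0)\subseteq\operatorname{span}(X^T). \tag{3}$$

Their Theorem 1 states that, under (3), LRR succeeds when

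$$\gamma\le\gamma^*,\qquad \frac{\gamma^*}{1-\gamma^*}=\frac{324\beta^2}{49(11+4\beta)^2\mu r},\qquad \lambda=\frac{3}{7\|X\|\sqrt{\gamma^*n}}. \tag{4}$$

In particular, it needs $k/m<0.055\,\beta^2/(\mu r)$.

## 3 Settings and Results

### 3.1 Problem Settings

Our results involve an angle, a parameter of the samples, and a functional combining the two.

#### 3.1.1 The Angle Between Outliers and Samples

Let $0<\theta\le\pi/2$. The outliers have *angle at least $\theta$* if $\|Px\|\le\cos\theta\,\|x\|$ for all $x\in\operatorname{span}(O)$. Throughout, $c=\cos\theta$. The next lemma shows that a positive angle is just the necessary condition (3). That a positive angle implies (3) is Lemma 2 of Liu, Xu and Yan.

**Lemma 1.** *Condition (3) holds if and only if the outliers have angle at least $\theta$ for some $\theta>0$. In that case $Y=(X^+)^TV_0$ satisfies*

$$A^TY=I,\qquad O^TY=0,\qquad Y\Sigma=U+J,$$

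*where $U^TJ=0$, $\operatorname{rank}J\le k$ and $\|J\|\le\cot\theta$. In particular, $\|Y\Sigma\|\le1/\sin\theta$.*

#### 3.1.2 A Parameter of the Samples

**Definition 2.** Let $R=\Sigma^{-1}V^T$ and $\eta=\|R\|_{2,\infty}$.

Thus $\eta$ is the largest row norm of $X_0^+$, or equivalently the maximum of $\|(X_0X_0^T)^+x\|$ over the samples $x$. Since $U^TY=\Sigma^{-1}$, we have $\beta\le\sigma_{\min}(X_0)/\|X_0\|$ and

$$\eta\le\xi,\qquad\text{where}\quad \xi=\frac1{\beta\|X\|}\sqrt{\frac{\mu r}{m}}.$$

#### 3.1.3 The Breakdown Functional

At small angles, $\eta$ alone does not determine the tolerance of LRR, and a finer quantity is needed.

**Definition 3.** Fix the sample matrix, $k$ and $\theta$. For a matrix $L$ with $r$ columns, let

$$\Psi(L)=\min_{\Delta:\ \Delta V=0}\Big\{\sqrt k\,\cot\theta\,\|LR+\Delta\|_{2,\infty}+\cos\theta\,\|\Delta\|\Big\}.$$

The *breakdown functional* is

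$$\Phi=\sqrt k\,\eta+\max\{\Psi(L):\ L\in\mathbb R^{k\times r},\ \|L\|\le1\}.$$

When $k\ge r$, the maximum equals $\Psi(I_r)$, so $\Phi$ is the value of a convex program. Taking $\Delta=0$ shows that, in all cases,

$$\sqrt k\,\eta\le\Phi\le(1+\cot\theta)\sqrt k\,\eta. \tag{5}$$

### 3.2 The Main Results

We begin with sufficient conditions. Let

$$\tau=\min_j\|(I-P)o_j\|,\qquad \omega=\min\{\sqrt k,\ \|C_0\|/\tau\}.$$

**Theorem 1.** *Suppose the outliers have angle at least $\theta>0$. Let $\lambda$ and $\delta$ satisfy*

$$\lambda\,\omega\,\|C_0\|\le\delta<\frac1{\sqrt{1+\cos^2\theta}},\qquad 
\lambda>\min\Big\{\frac{1+\sqrt5\cos\theta}{\sin\theta}\,\eta,\ \ \Big(1+\frac{8\delta}5\Big)\xi\Big\}.$$

*Then (2) has a unique optimal pair, and this pair is exact.*

The first term in the minimum involves neither $\mu$ nor $\beta$. With $\delta=2/3$, it shows that LRR succeeds at $\lambda=2/(3\sqrt k\|C_0\|)$ whenever

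$$\sqrt k\,\|C_0\|\,\eta\le\tfrac15\sin\theta .$$

The second term allows a direct comparison with (4).

**Corollary 1.** *Assume (3), incoherence $\mu$ and RWD parameter $\beta$. LRR succeeds in each of the following cases.*

1. *Condition (4) holds.*
2. $\dfrac{\gamma}{1-\gamma}\le\dfrac{\beta^2}{10\mu r}\cdot\dfrac{\|X\|^2}{\|C_0\|^2}$ *and* $\lambda=\dfrac{2}{3\sqrt k\,\|C_0\|}$.
3. *All columns of $X$ have unit length,* $\dfrac{\gamma}{1-\gamma}\le\dfrac{\beta}{\sqrt{10\mu}\;r}$ *and* $\lambda=\dfrac2{3k}$.

The factor $\|X\|^2/\|C_0\|^2$ is at least one and can be arbitrarily large.

The next theorem gives both sides of the threshold. For a fixed sample matrix, let $\mathcal O(k,\rho,\theta)$ be the set of $d\times k$ outlier matrices with nonzero columns, spectral norm at most $\rho$, and angle at least $\theta$.

**Theorem 2.** *Fix any nonzero sample matrix, $k\ge1$, $\rho>0$ and $\theta\in(0,\pi/2]$.*

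1. *If $\rho\,\Phi\le1/6$, then LRR succeeds at $\lambda=1/(2\sqrt k\rho)$ for every $O\in\mathcal O(k,\rho,\theta)$.*
2. *If $\rho\,\Phi\ge60$, $k\ge2$ and $d\ge2r+1$, then there is an $O\in\mathcal O(k,\rho,\theta)$ for which (2) has no exact optimal pair at any $\lambda>0$.*

Under the size conditions of part 2, no guarantee for this class of outliers can improve the magnitude in part 1 by more than an absolute constant. This remains true if the guarantee is tailored to one sample matrix and $\lambda$ is tuned after seeing the outliers. By (5), the critical magnitude has order $1/(\sqrt k\eta)$ whenever $\theta$ is bounded away from zero.

Our last theorem fixes the outliers as well as the samples.

**Theorem 3.** *Suppose the outliers have angle at least $\theta>0$ and lengths in $[\ell/\chi,\ell]$, where $\chi\ge1$. Put $\kappa=\chi(1+3\cos\theta)/\sin^3\theta$. LRR succeeds whenever*

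$$\kappa\,\eta<\lambda<\frac{\ell}{\kappa\|C_0\|^2}.$$

*Conversely, if (2) has an exact optimal pair, then*

$$\frac\eta\kappa\le\lambda\le\frac{\kappa\,\ell}{\|C_0\|^2}.$$

**Remark 1.** Up to the factor $\kappa$, the samples alone set the lower end of the range, and the outliers alone set the upper end. For unit outliers, a successful $\lambda$ exists if $\eta\|C_0\|^2<\kappa^{-2}$, and none exists if $\eta\|C_0\|^2>\kappa^2$. In this case $\kappa\to1$ as $\theta\to\pi/2$.

**Remark 2.** Sharpening the constants in (4) cannot give these results. Let all nonzero singular values of $X_0$ equal $\sigma$, and let $\mu$ be its smallest incoherence parameter. For $0<\beta\le1$, take $k$ identical outliers orthogonal to the samples, with $\|C_0\|=\sigma/\beta$. The RWD parameter is $\beta$, and Theorem 3 with $\kappa=1$ shows that success requires $k/m\le\beta^2/(\mu r)$. So no general guarantee in these parameters alone can exceed that order. The examples in Section 4 exceed it by unbounded factors.

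### 3.3 Proof Outline

The complete proofs are in the appendices. They have three ingredients.

**Equivalent Conditions.** Exact pairs are indexed by a matrix $B\in\mathbb R^{r\times k}$, which records how much of each outlier is represented by the samples. Minimizing the objective over $B$ is the oracle problem.

**Dual Conditions.** An exact pair is optimal if and only if some matrix $Q$ satisfies two linear equations and two norm bounds. The converses use the necessity of these conditions.

**Dual Certificates.** At an oracle solution, the normalized residuals $H$ satisfy a Sylvester equation $MH+HD=O$ with positive semidefinite coefficients. Positivity bounds the terms of the certificate by the size of $O$, however large $X_0$ is. The certificate also has a free part, which is the matrix $\Delta$ of Definition 3. To prove the converse in Theorem 2, we construct outliers for which any valid certificate yields a good $\Delta$.

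## 4 Examples

The following examples are computed exactly. In each, the outliers are arbitrary subject to the stated size and to having angle at least $\theta$.

### 4.1 Classes with a Common Direction

Let $e_0,\dots,e_r$ be orthonormal. Take $q$ copies of each unit vector $(e_0+e_j)/\sqrt2$, $1\le j\le r$. The Gram matrix of the samples is $\frac12(I_r+\mathbf 1\mathbf 1^T)\otimes\mathbf 1_q\mathbf 1_q^T$. Hence

$$\mu=1,\qquad\beta^2\le\frac1{r+1},\qquad\eta^2=\frac{2r}{(r+1)q^2}.$$

Condition (4) needs $k<0.055\,q/(r+1)$. Theorem 1, with $\lambda=2/(3k)$, allows any $k\le q\sin\theta/7$ unit outliers. At a fixed angle, this gains a factor of order $r$.

If the outliers have length at most $\varepsilon$, then $\lambda=2/(3k\varepsilon)$ allows $k\le q\sin\theta/(7\varepsilon)$. The tolerated fraction of adversarial outliers therefore tends to one as $\varepsilon\to0$.

### 4.2 Maximally Coherent Samples

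Take $q$ copies of $e_1$ and the single sample $qe_2$. The last sample has leverage one, so $\mu r\ge m$ and (4) allows no outlier. However, $\eta=1/q$, and Theorem 1 allows any $k\le q\sin\theta/5$ unit outliers.

### 4.3 Small Angles

Take $q$ copies of $e_1$ and the single sample $\sqrt q\,e_1$. Then $R=(1,\dots,1,\sqrt q)/(2q)$. The choice $\Delta=(1,\dots,1,-\sqrt q)/(2q)$ gives

$$\frac12\sqrt{\frac kq}\le\Phi\le\frac12\sqrt{\frac kq}+\frac{\sqrt k\cot\theta}{q}+\frac1{\sqrt{2q}}.$$

For $k\ge2$ and $d\ge3$, the critical magnitude thus has order $\sqrt{q/k}$ at all angles with $\tan\theta\ge q^{-1/2}$. At the smallest of these angles, setting $\Delta=0$ would lose a factor of order $\sqrt q$.

## 5 Conclusion

For outliers at a given positive angle, with $k\ge2$ and $d\ge2r+1$, the functional $\Phi$ determines the adversarial tolerance of LRR on every sample matrix up to absolute constants. Incoherence and conditioning can be used to bound this functional, but they can underestimate the tolerance by unbounded factors.

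We have not optimized the constants in Theorem 2. The gap in Theorem 3 grows when the angle is small or the outlier lengths vary widely. An explicit description of individual data sets in those regimes remains open.

## A Proof of Lemma 1

Condition (3) says that $X^TY=V_0$ has a solution. This equation is equivalent to the pair $A^TY=I$, $O^TY=0$. Since $A$ has full column rank, the pair is solvable exactly when $\operatorname{span}(A)\cap\operatorname{span}(O)=\{0\}$, that is, when the angle is positive.

In that case $Y=(X^+)^TV_0$ is a solution with columns in $\operatorname{span}(X)$. We have $U^TY\Sigma=I$, so $Y\Sigma=U+J$ with $J=(I-P)Y\Sigma$. The columns of $J$ lie in $\operatorname{span}((I-P)O)$, which gives $\operatorname{rank}J\le k$.

From $O^TY=0$ we obtain $J^TO=-U^TO$. For every $z$, therefore,

$$\|J^T(I-P)Oz\|=\|U^TOz\|\le\cot\theta\,\|(I-P)Oz\|.$$

Since $J^T$ vanishes on the orthogonal complement of $\operatorname{span}((I-P)O)$, it follows that $\|J\|\le\cot\theta$. Finally, $\|Y\Sigma\|^2=\|I+J^TJ\|\le1/\sin^2\theta$. ∎

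## B Proof of Theorem 1

### B.1 Roadmap of the Proof

Section B.2 describes all exact pairs, and Section B.3 characterizes their optimality. Section B.4 estimates the oracle solution and builds a certificate. The lemmas assume an angle of at least $\theta>0$, and they are used again in Appendices C and D.

### B.2 Equivalent Conditions

**Lemma 2.** *The exact pairs are precisely*

$$Z_B=V_0[V^T,\ B],\qquad C_B=[0,\ O-AB],\qquad B\in\mathbb R^{r\times k}.$$

**Proof.** An exact pair has $Z=V_0[G,B]$ for some $G$ and $B$. Since $XV_0=A$ and $C$ vanishes on the samples, $AG=AV^T$. Hence $G=V^T$. Conversely, $(Z_B,C_B)$ is feasible and $Z_B$ has rank $r$. No column of $O-AB$ is zero, because no outlier lies in $\operatorname{span}(A)$. ∎

Given $B$, let $t_j>0$ be the length of column $j$ of $O-AB$, and define

$$D=\operatorname{diag}(t_j),\qquad H=(O-AB)D^{-1},\qquad S=(I+BB^T)^{1/2},\qquad\bar V^T=S^{-1}[V^T,\ B].$$

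The columns $h_j$ of $H$ are unit vectors. Also $\bar V^T\bar V=I$ and $Z_B=V_0S\bar V^T$. Restricting (2) to exact pairs gives the *oracle problem*

$$\min_B\ \operatorname{tr}(I+BB^T)^{1/2}+\lambda\|O-AB\|_{2,1}.$$

Its objective is coercive and differentiable. It therefore has a minimizer, which satisfies

$$S^{-1}B=\lambda A^TH. \tag{6}$$

### B.3 Dual Conditions

**Lemma 3.** *The pair $(Z_B,C_B)$ is optimal for (2) if and only if there is a matrix $Q=[Q_1,\ \lambda H]$ with*

$$\text{(a) }A^TQ=\bar V^T,\qquad\text{(b) }O^TQ\bar V=0,\qquad\text{(c) }\|O^TQ\|\le1,\qquad\text{(d) }\|Q_1\|_{2,\infty}\le\lambda.$$

*If (c) and (d) are strict, it is the only optimal pair.*

Note that the last $k$ columns of (a) are equation (6).

**Proof.** The matrix $Z_B$ minimizes $\|Z\|_*+\lambda\|X-XZ\|_{2,1}$ if and only if some $Q\in\lambda\,\partial\|C_B\|_{2,1}$ has $X^TQ\in\partial\|Z_B\|_*$. The first inclusion means $Q=[Q_1,\lambda H]$ together with (d). By Watson (1992),

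$$\partial\|Z_B\|_*=\{V_0\bar V^T+G:\ V_0^TG=0,\ G\bar V=0,\ \|G\|\le1\}.$$

Since

$$X^TQ=V_0A^TQ+\begin{bmatrix}0\\O^TQ\end{bmatrix},$$

the second inclusion is equivalent to (a), (b) and (c).

Now let (c) and (d) be strict. Every feasible pair obeys

$$\|Z\|_*+\lambda\|C\|_{2,1}\ge\langle X^TQ,Z\rangle+\langle Q,C\rangle=\langle Q,X\rangle,$$

with equality at $(Z_B,C_B)$. An optimal pair must therefore have $\langle Q,C\rangle=\lambda\|C\|_{2,1}$ and $\langle X^TQ,Z\rangle=\|Z\|_*$.

The first equality forces $C$ to vanish on the samples. The second forces $u^TX^TQv=1$ for each singular pair $(u,v)$ of $Z$ with positive singular value. As (c) is strict, $u\in\operatorname{span}(V_0)$ and $v\in\operatorname{span}(\bar V)$. Thus $Z=V_0S'\bar V^T$ for some $S'$. Feasibility on the samples gives $AS'S^{-1}V^T=AV^T$, so $S'=S$. ∎

### B.4 Obtaining Dual Certificates

We first give three bounds for a Sylvester equation, none of which involves $\|M\|$. The third is classical (Bhatia, 1997, Chapter VII). We write $\operatorname{spr}$ for the spectral radius.

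**Lemma 4.** *Let $M\succeq0$ and $D\succeq\tau I$ with $\tau>0$, and suppose $MG+GD=K$. Then*

$$\|GDG^T\|\le\|G^TK\|,\qquad\operatorname{spr}(MGG^T)\le\|KG^T\|,\qquad\|G\|\le\|K\|/\tau.$$

**Proof.** Let $F_1,F_2,F_3$ be positive semidefinite. The eigenvalues of $F_1F_2$ are real and nonnegative. If $x$ is a real unit eigenvector for the largest one, then

$$\operatorname{spr}(F_1F_2)=x^TF_1F_2x\le x^T(F_1F_2+F_3)x\le\|F_1F_2+F_3\|.$$

Apply this to

$$G^TK=(G^TG)D+G^TMG\qquad\text{and}\qquad KG^T=M(GG^T)+GDG^T.$$

Since $\operatorname{spr}(G^TGD)=\|GDG^T\|$, the first two bounds follow. The third follows from $G=\int_0^\infty e^{-tM}Ke^{-tD}\,dt$. ∎

Suppose now that $B$ satisfies (6). Define

$$M=\lambda ASA^T,\qquad W=\lambda HDH^T,\qquad N=\lambda ABH^T,\qquad\tilde S=\Sigma^{-1}S\Sigma.$$

Equation (6) gives $AB=MH$. Since $O=AB+HD$ and $M=PMP$, we obtain

$$MH+HD=O,\qquad M(PH)+(PH)D=PO,\qquad N+W=\lambda OH^T. \tag{7}$$

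Multiplying $O=AB+HD$ by $Y^T$ gives the first identity below. The other two follow from it and the definitions:

$$B=-Y^THD,\qquad WY=-\lambda HB^T,\qquad N^TU=\lambda HB^T\Sigma. \tag{8}$$

Column $j$ of (7) yields $h_j^To_j=t_j+h_j^TMh_j$ and $(I-P)o_j=t_j(I-P)h_j$. Consequently,

$$\tau\le t_j\le\|o_j\|. \tag{9}$$

**Lemma 5.** *Let $B$ satisfy (6), and let $\delta\ge\lambda\omega\|O\|$ with $\delta c^2\le1/\sqrt2$. Put $\varphi(x)=x/2+\sqrt{1+x^2/4}$. Then*

$$\|W\|\le\lambda\|O^TH\|\le\delta,\qquad\|N\|\le2\delta c,$$

$$\|S\|\le\varphi(\delta c^2)\le1+\tfrac35\delta c^2,\qquad\|\tilde S^{\pm1}-I\|\le\sqrt2\,\delta c^2.$$

**Proof.** *Bounds on $H$.* By (9), $\|(I-P)h_j\|\ge\|(I-P)o_j\|/\|o_j\|\ge\sin\theta$, so $\|Ph_j\|\le c$. Hence $\|H\|\le\sqrt k$ and $\|PH\|\le c\sqrt k$. Moreover $\|PO\|\le c\|O\|$, so Lemma 4 and (7) give $\|H\|\le\|O\|/\tau$ and $\|PH\|\le c\|O\|/\tau$. Together,

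$$\|H\|\le\omega,\qquad\|PH\|\le c\,\omega.$$

*Bounds on $W$ and $N$.* Apply the first bound of Lemma 4 to the two Sylvester equations in (7). This gives

$$\|W\|\le\lambda\|O^TH\|\le\delta,\qquad\|PWP\|\le\delta c^2.$$

Since $W\succeq0$, we have $\|PW\|\le\|PWP\|^{1/2}\|W\|^{1/2}\le\delta c$. Now $N=PN=\lambda POH^T-PW$. Therefore $\|N\|\le2\delta c$ and $\|PNP\|\le2\delta c^2$.

*Bound on $S$.* Put $x=\delta c^2$ and $E=S-S^{-1}\succeq0$. By (6), $E=S^{-1}BB^T=\lambda A^THB^T$. By (8),

$$\tilde E:=\Sigma^{-1}E\Sigma=U^TN^TU.$$

Thus $\|\tilde E\|\le2x$. Also, $E$ has the same nonzero eigenvalues as $PNP=\lambda M(PH)(PH)^T$. The second bound of Lemma 4 gives $\|E\|\le\lambda\|PO\|\|PH\|\le x$.

The function $\varphi$ is the increasing inverse of $s\mapsto s-1/s$ on $(0,\infty)$. Hence $S^{\pm1}=\varphi(\pm E)$ and $\|S\|\le\varphi(x)$. As $\varphi$ is convex, with $\varphi(0)=1$ and $\varphi(1/\sqrt2)=\sqrt2$, we have $\varphi(x)\le1+(2-\sqrt2)x\le1+3x/5$.

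*Bound on $\tilde S$.* The power series of $\varphi$ has radius of convergence $2$, and both $\|E\|$ and $\|\tilde E\|$ are less than $2$. Conjugating it term by term gives

$$\tilde S^{\pm1}-I=\pm\frac{\tilde E}2+\sum_{j\ge1}\binom{1/2}{j}\Big(\frac{\tilde E}2\Big)^{2j}.$$

The right side has norm at most $x+1-\sqrt{1-x^2}$. This convex function agrees with $\sqrt2x$ at $0$ and at $1/\sqrt2$, so it is at most $\sqrt2x$ in between. ∎

For any $\Delta\in\mathbb R^{r\times m}$ with $\Delta V=0$, we now set

$$Q=[Q_1,\ \lambda H],\qquad Q_1=(YS+WY)V^T+J\tilde S\Delta. \tag{10}$$

For $\Delta=0$, this is a closed form of the certificate of Liu, Xu and Yan. The last term is the new correction. By Lemma 1 and (8), we can also write

$$Q_1=(U\tilde S-N^TU)R+J\tilde S(R+\Delta). \tag{11}$$

**Lemma 6.** *Under the hypotheses of Lemma 5, the matrix (10) satisfies (a) and (b), and*

$$\|O^TQ\|\le\delta\|S\|+c\,\|O\|\,\|\tilde S\|\,\|\Delta\|.$$

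**Proof.** We have $A^TJ=0$, $A^TY=I$ and $A^TWY=-\lambda A^THB^T=-(S-S^{-1})$. Hence $A^TQ_1=S^{-1}V^T$. With (6), this proves (a).

Next, $O^TY=0$, $O^TJ=-O^TU$ and (8) give

$$O^TQ=\lambda O^TH\,[-B^TV^T,\ I]-O^TU\tilde S\,[\Delta,\ 0].$$

Both bracketed matrices vanish when multiplied on the right by $\bar V$, which proves (b). The first has norm $\|I+B^TB\|^{1/2}=\|S\|$. Since $\|O^TU\|\le c\|O\|$, the stated bound follows. ∎

**Proof of Theorem 1.** Take an oracle solution $B$ and put $\Delta=0$. Since $\delta c^2\le c^2/\sqrt{1+c^2}\le1/\sqrt2$, Lemmas 5 and 6 apply.

The assumption $\delta^2(1+c^2)<1$ says that $\delta c^2<1/\delta-\delta$. Hence $\|S\|\le\varphi(\delta c^2)<1/\delta$, and (c) holds strictly.

For (d), equation (11) reads $Q_1=(Y\Sigma\tilde S-N^TU)R$. Thus

$$\|Q_1\|_{2,\infty}\le\Big(\frac{1+\sqrt2\delta c^2}{\sin\theta}+2\delta c\Big)\eta=\frac{1+\delta c(\sqrt2c+2\sin\theta)}{\sin\theta}\,\eta\le\frac{1+\sqrt5c}{\sin\theta}\,\eta.$$

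The last step uses $(\sqrt2c+2\sin\theta)^2\le5(2c^2+\sin^2\theta)=5(1+c^2)$. On the other hand, (10) gives

$$\|Q_1\|_{2,\infty}\le(\|S\|+\|W\|)\,\|Y\|\,\|V^T\|_{2,\infty}\le(1+8\delta/5)\,\xi.$$

One of these two bounds is less than $\lambda$, so (d) holds strictly. Lemmas 2 and 3 finish the proof. ∎

**Proof of Corollary 1.** In each case we use the second term in the minimum of Theorem 1, with $\delta<1/\sqrt2$.

1. Since $\|C_0\|\le\|X\|$, we may take $\delta=3/7$. Condition (4) and $m\ge(1-\gamma^*)n$ give $\xi\le6\lambda/(11+4\beta)$. Hence $(1+8\delta/5)\xi\le\frac{354}{385}\lambda<\lambda$.
2. Take $\delta=2/3$. The required inequality is $3.1\sqrt k\|C_0\|\xi<1$. The hypothesis gives $k\|C_0\|^2\xi^2\le1/10$, and $3.1^2<10$.
3. Here $\|C_0\|\le\sqrt k$, so we may take $\delta=2/3$, and we need $3.1\,k\xi<1$. Since $\|X\|^2\ge\|X_0\|^2\ge m/r$, we have $k\xi\le(k/m)\sqrt\mu\,r/\beta\le1/\sqrt{10}$. ∎

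## C Proof of Theorem 2

On matrices of a fixed size, $\Psi$ is a seminorm, because admissible matrices $\Delta$ can be added and scaled. Replacing $\Delta$ by $G\Delta$ also shows that

$$\Psi(GL)\le\|G\|\,\Psi(L). \tag{12}$$

Keep the factor $\sqrt k$ in the definition of $\Psi$ fixed, and let $\Psi_j$ be the maximum of $\Psi$ over $j\times r$ matrices of norm at most one. Then $\Phi=\sqrt k\eta+\Psi_k$. By (12), $\Psi_j=\Psi(I_r)$ for all $j\ge r$.

### C.1 Success Below the Threshold

Let $O\in\mathcal O(k,\rho,\theta)$ and $\lambda=1/(2\sqrt k\rho)$. Take an oracle solution $B$. Lemma 5 with $\delta=1/2$ gives

$$\|S\|\le1.3,\qquad\|\tilde S\|<2,\qquad\|N\|\le1.$$

Let $\Pi$ be the orthogonal projector onto the row space of $J\tilde S$. Its rank is at most $k$, so $\Pi=L^TL$ for a $k\times r$ matrix $L$ with $\|L\|\le1$. By (12), $\Psi(\Pi)\le\Psi_k$.

Use in (10) a matrix $\Delta$ attaining $\Psi(\Pi)$. Since $J\tilde SR=J\tilde S\Pi R$ and $\eta>0$, equation (11) gives

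$$\|Q_1\|_{2,\infty}<3\eta+2\cot\theta\,\|\Pi R+\Delta\|_{2,\infty}\le\frac{3\Phi}{\sqrt k}\le\lambda.$$

Lemma 6 gives (a), (b) and

$$\|O^TQ\|\le0.65+2\rho\,c\|\Delta\|\le0.65+2\rho\Phi<1.$$

Lemma 3 now proves part 1.

### C.2 Failure Above the Threshold

**The outliers.** Let $p=\min\{r,\lfloor k/2\rfloor\}\ge1$. Then

$$\Psi_k\le3\Psi_p. \tag{13}$$

Indeed, if $p=r$, then $\Psi_k=\Psi_p$. Otherwise $k\le3p$, and we split the rows of a $k\times r$ matrix into at most three groups of at most $p$ rows and use subadditivity.

By (12) and the polar decomposition, $\Psi_p$ is attained at a matrix $L\in\mathbb R^{p\times r}$ with orthonormal rows. Since $d\ge2r+1$, we can choose $U'\in\mathbb R^{d\times p}$ and $w\in\mathbb R^d$ so that $[U,U',w]$ has orthonormal columns. Put

$$F=c\,UL^T+\sin\theta\,U',\qquad O=\Big[\frac\rho8F,\ \ \frac{\rho}{\sqrt{k-p}}\,w\mathbf 1_{k-p}^T\Big].$$

The matrix $[F,w]$ has orthonormal columns, and $\|P[F,w]\|=c$. Hence $\|O\|=\rho$ and $O\in\mathcal O(k,\rho,\theta)$. This choice does not depend on $\lambda$.

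Suppose that an exact pair $(Z_B,C_B)$ is optimal for some $\lambda>0$, and let $Q$ be given by Lemma 3. We show that $\rho\Phi<60$.

**Step 1: an upper bound on $\lambda$.** By (a), $B$ satisfies (6). For $j>p$, equation (7) and $Mw=0$ give $h_j=w$. Equation (6) then shows that column $j$ of $B$ is zero.

The lower right $(k-p)\times(k-p)$ block of $O^TQ$ therefore has norm $\lambda\rho\sqrt{k-p}$. By (c), this is at most one. Since $k-p\ge k/2\ge p$,

$$\lambda\rho\sqrt k\le\sqrt2,\qquad\lambda\rho\sqrt p\le1. \tag{14}$$

Deleting the last $k-p$ outliers and the corresponding zero columns of $B$ preserves (6), and leaves $S$ and $N$ unchanged. Apply Lemma 5 to the remaining $p$ outliers. By (14), we may take $\delta=1/8$, and so

$$\|\tilde S^{\pm1}-I\|\le\sqrt2/8,\qquad\|N\|\le c/4. \tag{15}$$

**Step 2: a bound on $\eta$.** The first $m$ columns of (a) give

$$U^TQ_1=\Sigma^{-1}S^{-1}V^T=\tilde S^{-1}R. \tag{16}$$

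By (d), $\eta\le\|\tilde S\|\lambda$. With (14) and (15), this yields $\rho\sqrt k\,\eta<2$. If $\theta=\pi/2$, then $\Psi=0$ and we are done. Assume from now on that $c>0$.

**Step 3: a bound on $\Psi_p$.** Let $\Xi=F^TQ_1$. By (c), $\|\Xi\|\le8/\rho$. By (16),

$$\Xi=c\,L\tilde S^{-1}R+\sin\theta\,U'^TQ_1.$$

Condition (b) gives $\Xi V=-\lambda F^THB^T$. By (8), it follows that $\Xi VV^T=-F^TN^TUR$. Subtracting,

$$\Xi(I-VV^T)=c\,(L+L')R+\sin\theta\,U'^TQ_1,\qquad L'=L(\tilde S^{-1}-I)+c^{-1}F^TN^TU.$$

By (15), $\|L'\|\le(\sqrt2+2)/8<1/2$.

Put $\Delta=-c^{-1}\Xi(I-VV^T)$. Then $\Delta V=0$, $c\|\Delta\|\le8/\rho$, and

$$(L+L')R+\Delta=-\tan\theta\,U'^TQ_1.$$

By (d) and (14),

$$\Psi(L+L')\le\sqrt k\,\lambda+\frac8\rho\le\frac{\sqrt2+8}{\rho}.$$

Since $L'$ is a $p\times r$ matrix,

$$\Psi_p=\Psi(L)\le\Psi(L+L')+\Psi(L')\le\frac{\sqrt2+8}\rho+\frac12\Psi_p.$$

Hence $\rho\Psi_p<19$. Together with (13) and Step 2, this gives $\rho\Phi<2+57<60$, which proves part 2. ∎

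## D Proof of Theorem 3

The hypotheses give $\tau\ge\ell\sin\theta/\chi$.

**Sufficiency.** Put $\delta=\lambda\|O\|^2/\tau$, so that $\delta\ge\lambda\omega\|O\|$. The upper bound on $\lambda$ gives

$$\delta<\frac{\chi}{\kappa\sin\theta}=\frac{\sin^2\theta}{1+3c}\le\frac1{\sqrt{1+c^2}}.$$

Also $\lambda>\kappa\eta\ge(1+\sqrt5c)\eta/\sin\theta$. Theorem 1 applies.

**Necessity of the upper bound.** Let $(Z_B,C_B)$ be optimal, with $Q$ as in Lemma 3. Then (6)–(9) hold. By Lemma 4 and (c), $\|W\|\le\lambda\|O^TH\|\le1$.

Put $O_\perp=(I-P)O$, which equals $(I-P)HD$. Then $(I-P)W(I-P)=\lambda O_\perp D^{-1}O_\perp^T$. Since $D\preceq\ell I$ and $\|O_\perp\|\ge\sin\theta\,\|O\|$, we conclude that

$$\lambda\|O\|^2\le\frac{\ell}{\sin^2\theta}\le\kappa\ell. \tag{17}$$

**Necessity of the lower bound.** Identity (16) uses only (a), so again $\eta\le\|\tilde S\|\lambda$. It remains to show that $\|\tilde S\|\le\kappa$.

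Let $\Gamma=\big(I+(I+B^TB)^{-1/2}\big)^{-1}$, so that $\|\Gamma\|\le1$. The SVD of $B$ shows that $S-I=S^{-1}B\,\Gamma B^T$. By (6),

$$\tilde S-I=\lambda\,U^TH\,\Gamma\,(\Sigma B)^T.$$

Lemma 4 and (7) give $\|U^TH\|\le c\|O\|/\tau$. From $\|W\|\le1$ and $D\preceq\ell I$ we get $\|HD\|\le\sqrt{\ell/\lambda}$. Hence, by (8) and Lemma 1,

$$\|\Sigma B\|\le\|Y\Sigma\|\,\|HD\|\le\frac{\sqrt{\ell/\lambda}}{\sin\theta}.$$

Combining these bounds with the first inequality of (17),

$$\|\tilde S-I\|\le\frac{c\sqrt{\ell\lambda}\,\|O\|}{\tau\sin\theta}\le\frac{c\,\ell}{\tau\sin^2\theta}\le\frac{c\,\chi}{\sin^3\theta}.$$

Therefore $\|\tilde S\|\le1+c\chi/\sin^3\theta\le\kappa$. ∎

## E List of Notations

| Symbol | Meaning |
|---|---|
| $m,\ k,\ r$ | Number of samples, number of outliers, rank of $X_0$ |
| $AV^T=U\Sigma V^T,\ O$ | Sample matrix and outlier matrix |
| $P$ | Projector onto the span of the samples |
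| $\theta,\ c$ | Lower bound on the angle, and its cosine |
| $\mu,\ \beta,\ \xi$ | Incoherence, RWD parameter, and their combination in Section 3.1.2 |
| $Y,\ J$ | Matrices of Lemma 1 |
| $R,\ \eta$ | $\Sigma^{-1}V^T$ and its largest column norm |
| $\Psi,\ \Phi$ | Functionals of Definition 3 |
| $\tau,\ \omega$ | Outlier quantities defined before Theorem 1 |
| $B,\ D,\ H,\ S,\ \bar V$ | Matrices describing an exact pair (Section B.2) |
| $M,\ W,\ N,\ \tilde S$ | Auxiliary matrices of Section B.4 |
| $Q=[Q_1,\lambda H]$ | Dual certificate |
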